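# Better-Reply Dynamics and the Length of Recall

Claude

*Autonomous unpublished manuscript*

The players of a finite game remember the last $m$ periods and play better replies to what they remember. With perfect recall, regret matching eliminates regret in every game; with bounded recall it may fail. We determine the sets of recall lengths on which it can succeed. Success means that, from every initial history, all regrets almost surely stay below a given tolerance from some period on. A set of integers $m\ge4$ is the set of successful lengths, for some game with rational payoffs and some rational tolerance, if and only if a nondeterministic Turing machine recognizes it in space $O(m)$. Every such set, the primes for example, is realized by a symmetric two-player game. One game serves for all initial histories and all better-reply rules that give each best reply a probability bounded away from zero. With a third player, the failures occupy a fixed fraction of time. Consequently, no algorithm decides whether long enough recall makes regret matching consistent in a given game. The games are specially constructed, and all players have the same length of recall.

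*Key words:* better-reply dynamics; regret matching; bounded recall; consistency; undecidability

*MSC2020 subject classification:* Primary: 91A26; secondary: 91A20, 68Q45

## 1. Introduction

A finite game is played repeatedly by players who remember only the last $m$ periods. A player's *regret* for an action is the amount by which that action, used throughout these periods, would have raised his average payoff. An action with positive regret is a *better reply*. Fictitious play and the regret matching of Hart and Mas-Colell [5] are the best-known rules that choose among better replies.

With perfect recall, regret matching drives regrets to zero in every game. Zapechelnyuk [16] discovered that this guarantee is not recovered in the limit of long bounded recall. In his example two better-reply players are caught in a cycle with large regret, for arbitrarily large $m$. The example leaves open how the outcome depends on $m$ in general. One would like a test, stated in terms of payoffs, that separates the games where long recall is enough from the others, and an estimate of how long it must be. At the least, one would expect that in a given game all long recalls behave alike, perhaps up to a periodic effect of rounding.

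We show that each of these expectations fails, and we find exactly which kinds of dependence on $m$ occur. Call a set of integers *context-sensitive* if a nondeterministic Turing machine recognizes its members $m$ in space $O(m)$. The primes, the perfect squares, and the integers with an even number of digits are examples. We prove the following statement (Theorem 5.1).

*For every context-sensitive set $S$ there is a symmetric two-player game, with payoffs in $[-1,1]$, in which regret matching with recall $m\ge4$ almost surely behaves as follows from every initial history. If $m\in S$, all regrets are eventually below $1/m$. If $m\notin S$, each player has a regret of at least $1/4$ infinitely often. In games with rational payoffs, no other sets arise in this way.*

The same game works for every better-reply rule that gives each best reply a probability bounded away from zero, including fictitious play with uniform tie-breaking. The context-sensitive sets are also exactly the sets of lengths at which regret matching can converge to a pure Nash equilibrium from every history. With a third player, regret for $m\notin S$ is at least $1/4$ in at least $3/10$ of all periods, so consistency also fails in the sense of [16] (Theorem 5.2). It follows that no algorithm can perform the desired test, and that no computable estimate of the required recall exists (Theorem 5.3).

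These results come from a theorem that prescribes the entire long-run behavior of the dynamics (Theorem 4.1). Its starting point is the observation in [16] that a forgotten period moves the regrets as much as a new one. We choose payoffs so that the regrets reveal what has just been forgotten. The remembered periods then form a circular tape, on which the players run a computation about their own length of recall.

The main difficulty is that the initial history is not ours to choose. It may contain no tape, several superimposed tapes, or different tapes for the two players, and regrets register only how often each action profile occurred. We prove that best replies lead out of all such histories, whereas no better reply leads out of a correct one.

The closest work after [16] is that of Schneider and Vodrahalli [12], who show that mean-based algorithms fail on a sliding window against an adversary. They, and earlier Lehrer and Solan [10], also design other bounded-recall rules that succeed. For finite-memory play in games, Young [15], Hurkens [7], and Saran and Serrano [11] describe the long-run outcomes of processes with sampling, inertia, or freedom in forming beliefs. Their descriptions are the same for all sufficiently long memories. Our results show that plain regret matching has no such description.

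Andrade, Frongillo, and Piliouras [1] prove that continuous-time replicator dynamics can simulate any Turing machine. There the computation takes place along specially chosen trajectories. Here the state space is finite for each $m$, the conclusion holds from every initial state and for a class of rules, and there is a matching converse. The use of a sliding window as a queue is familiar; see Schuurmans, Dai, and Zanini [13]. Recovery from arbitrary states is Dijkstra's [3] idea of self-stabilization. The players obtain random bits by a jointly controlled lottery (Aumann and Maschler [2]).

## 2. Preliminaries

Each player $i$ has a finite action set $A^i$ and a payoff function $u^i$. Let $a_t$ be the action profile in period $t$. All players have the same recall $m$. The *history* at $t$ is $(a_{t-m},\dots,a_{t-1})$. Play starts from an arbitrary history; this covers any convention for the first $m$ periods. Player $i$'s regret for $a\in A^i$ at the start of period $t$ is

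$$R^i_t(a)=\Big[\frac1m\sum_{r=t-m}^{t-1}\big(u^i(a,a^{-i}_r)-u^i(a_r)\big)\Big]^+ .$$

Action $a$ is a *better reply* if $R^i_t(a)>0$. It is a *best reply* if it maximizes $\sum_{r=t-m}^{t-1}u^i(a,a_r^{-i})$. A behavior rule assigns a mixed action to each past play, and players randomize independently.

**Definition 2.1.** A *better-reply rule* uses only better replies whenever there are any. It is *regular* if, for some $\delta>0$, it always gives each best reply probability at least $\delta$. The number $\delta$ may depend on the game and on $m$.

*Regret matching* chooses actions with probabilities proportional to their regrets. When there are no regrets, we let it choose uniformly among best replies. It is regular, because a best reply has maximal regret. So are the $l_p$-norm rules of [6] with the same convention, and fictitious play with uniform tie-breaking.

**Definition 2.2.** A profile of rules is *$\varepsilon$-consistent* if, from every initial history,
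$$\Pr\Big[\max_{i,a}R^i_t(a)<\varepsilon\Big]>1-\varepsilon\quad\text{for all large }t.$$
It is *almost surely $\varepsilon$-consistent* if, from every initial history, with probability one $\max_{i,a}R_t^i(a)<\varepsilon$ for all large $t$.

The first notion is that of [16], applied to all players at once. The second implies the first.

A *best-reply path* is a continuation of a history in which all players use best replies. We shall use the following observation repeatedly.

> (P) If from every history some best-reply path leads to a set $G$ of histories, then under regular rules $G$ is visited infinitely often with probability one.

Indeed, there are finitely many histories, so these paths can be chosen of bounded length. Their conditional probabilities are then bounded away from zero.

A set $L$ of words over a finite alphabet is *context-sensitive* if it is accepted by a nondeterministic Turing machine in linear space. Equivalently, it is accepted by a *linear bounded automaton*, a nondeterministic machine that uses only the cells occupied by its input (Kuroda [9]). A set of integers is identified with the corresponding set of words over a one-letter alphabet.

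## 3. Prior results

The theory of perfect recall goes back to Hannan [4]. The next two theorems frame our question.

**Theorem 3.1** (Hart and Mas-Colell [5]). *If a player uses regret matching with regrets averaged over the entire past, then these regrets converge to zero almost surely, whatever the other players do.*

**Theorem 3.2** (Zapechelnyuk [16]). *There is a $2\times3$ game in which, for infinitely many $m$, no better-reply rule of the row player is $\frac1{32}$-consistent against fictitious play with recall $m$.*

Our proofs use one result from complexity theory.

**Theorem 3.3** (Immerman [8], Szelepcsényi [14]). *The complement of a context-sensitive set of words is context-sensitive. An automaton for it can be computed from an automaton for the original set.*

## 4. Prescribed long-run behavior

Put $n=m+1$. Write $t=kn+p$ with $0\le p<n$, and call $t$ *position* $p$ of *round* $k$. Suppose that actions carry labels in $\Omega\times\{0,1\}$, where $\Omega$ is a finite alphabet. Play *recites* the word $w=w_0\cdots w_m$ if, after a shift of the origin of time, both players' actions at position $p$ of round $k$ have the label $(w_p,\,k\bmod 2)$.

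**Theorem 4.1.** *From a linear bounded automaton accepting a set $L$ of words over $\Omega$, one can compute a symmetric two-player game $\Gamma_L$, with labeled actions and rational payoffs in $[-1,1]$, such that the following hold for every $m\ge4$. Let $L_n=L\cap\Omega^n$.*

(a) *For each $w\in L_n$ there is a nonempty set $C_w$ of histories that is closed under every pair of better-reply rules. In $C_w$, play recites $w$, both players receive payoff $0$, and all regrets are below $1/m$.*

(b) *If $L_n\neq\emptyset$, then under regular rules, from every initial history, play almost surely enters $\bigcup_{w\in L_n}C_w$.*

(c) *If $L_n=\emptyset$, then under regular rules, from every initial history, almost surely each player has a regret of at least $1/4$ infinitely often.*

We describe a machine, build a game from it, and state four lemmas. Their proofs are in the appendix.

**The machine.** The *type* of a period at position $p$ is $p$ if $p\le3$. For $p\geq4$ the type is $4$ if $p$ is even and $5$ if $p$ is odd. The *level* of a period in round $k$ is $k\bmod4$.

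A *sweeping machine* consists of a finite set $X$, whose elements carry labels in $\Omega$, and a partial function $f$. It generates a sequence by the rule

$$x_t=f(\mathrm{type}(t),\,x_{t-1},\,x_{t-n},\,\xi_t),$$

where $\xi_t\in\{0,1\}$ is a *coin*, and it *halts* if the right-hand side is undefined. We require that $x_t$ have the same label as $x_{t-n}$. The coin may affect the value of $f$ only at type $3$, and it never affects whether $f$ is defined. Neither $X$ nor $f$ depends on $n$.

A *configuration* is a period $t$ together with $(x_{t-n},\dots,x_{t-1})$. Its *word* is the list of these $n$ labels in order of position; the word does not change as the machine runs. A configuration is *immortal* if no sequence of coins makes the machine halt from it.

**Lemma 4.1.** *From an automaton for $L$ one can compute a sweeping machine such that, for every $n\ge5$, the set of words of immortal configurations is $L_n$.*

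**Symbols.** Fix this machine. A *state* is an element of $\Sigma=X\times\{0,\dots,5\}\times\mathbb Z_4$. We write $x(\sigma)$, $\kappa(\sigma)$, and $\ell(\sigma)$ for its components, and call the last two its type and level. A configuration determines the states $s_r=(x_r,\mathrm{type}(r),\mathrm{level}(r))$.

A pair of states $(\sigma,\tau)$ is *admissible* if

- $(\kappa(\sigma),\kappa(\tau))$ is one of $(0,1),(1,2),(2,3),(3,4),(4,5),(5,4),(4,0),(5,0)$;
- $\ell(\sigma)=\ell(\tau)$ when $\kappa(\tau)=0$, and $\ell(\sigma)=\ell(\tau)+1$ otherwise;
- $f(\kappa(\tau),x(\sigma),x(\tau),\cdot)$ is defined.

Thus the pair $(s_{t-1},s_{t-n})$ of a configuration is admissible exactly when the machine does not halt there.

A *cue* is a tuple $q=(\sigma,\tau,\beta_1,\beta_2)$, where $(\sigma,\tau)$ is admissible and $\beta_1,\beta_2$ are bits, with $\beta_k=0$ if $\kappa(\tau)=k$. Its type is $\kappa=\kappa(\tau)$. Its *successor* is the state

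$$\rho=\big(f(\kappa,x(\sigma),x(\tau),\beta_1\oplus\beta_2),\ \kappa,\ \ell(\tau)+1\big),$$

where $\oplus$ is addition modulo $2$. Types and levels show that $\sigma,\tau,\rho$ are distinct.

A *letter* is a pair $(q,\zeta)$ of a cue and a bit. The bit $\zeta$ is arbitrary if $\kappa=1$, equals $\beta_1$ if $\kappa=2$, and equals $0$ otherwise. We say that the letter has type $\kappa$ and *goes from $\sigma$ to $\rho$*. A *symbol* is a letter or one of two *blanks*, $+$ and $-$.

Consider vectors $Y$ with coordinates $Y_\sigma$ for $\sigma\in\Sigma$, four *type counts* $T_0,\dots,T_3$, two bit counts $B_1,B_2$, and two further coordinates $N,Z$. We use the $l_1$-norm throughout. Table 1 assigns a vector $v(c)$ to each symbol $c$ and a vector $y(q)$ to each cue $q$. There $e_\sigma$ is a unit vector and $[\cdot]$ is an indicator. Note that $\|v(c)\|\le4$ and $\|y(q)\|\le8$.

TABLE 1. Vectors of symbols and cues.

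| | $\Sigma$-part | $T_k$ | $B_k$ | $N$ | $Z$ |
|---|---|---|---|---|---|
| $v(q,\zeta)$ | $e_\rho-e_\sigma$ | $[\kappa=k]$ | $\zeta\,[\kappa=k]$ | $0$ | $0$ |
| $v(\pm)$ | $0$ | $0$ | $0$ | $1$ | $\pm1$ |
| $y(q)$ | $e_\sigma-e_\tau$ | $1-[\kappa=k]$ | $\beta_k$ | $0$ | $0$ |

**The game.** Each action $a$ *writes* a symbol $c(a)$ and has a linear *score* $g_a$. The payoff of $a$ against $a'$ is

$$u(a,a')=\frac{g_a\big(v(c(a'))\big)}{40000}.$$

Let $c^j_r$ be the symbol written by player $j$ in period $r$, and let

$$Y^j_t=\sum_{r=t-m}^{t-1}v(c_r^j)$$

be his *window sum*. Here and below $\{i,j\}=\{1,2\}$. The best replies of player $i$ are the actions with the highest score at $Y_t^j$. There are two kinds of actions.

For every letter $(q,\zeta)$ there is a *machine action* that writes it. Its label consists of the label of $x(\rho)$ and the parity of $\ell(\rho)$. Its score is $g_q(Y)=1000\,\varphi_q(Y)-Y_\tau$, where, with $\chi=[\kappa\le3]$,

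$$\varphi_q(Y)=Y_\sigma+(1+2\chi)Y_\rho-(7-2\chi-\beta_1-\beta_2)Y_\tau-2\sum_{k=0}^3T_k+\sum_{k\in\{1,2\}\setminus\{\kappa\}}(2\beta_k-1)B_k .$$

Next, let $K$ be the convex cone generated by the vectors $y(q)$, and consider the rational polytope

$$P=\{\gamma:\ \text{every coordinate of }\gamma\text{ is in }[-1,1],\ \ \gamma\cdot y(q)\le0\text{ for all }q\}.$$

For every vertex $\gamma$ of $P$ and every symbol $c$ there is a *free action* that writes $c$ and has score $10^4\,\gamma\cdot Y$. Its label is arbitrary. By linear programming duality,

$$\text{the highest score of a free action at }Y\text{ is }10^4\operatorname{dist}(Y,K).\tag{1}$$

This completes the definition of $\Gamma_L$. All coefficients of scores are at most $10^4$ in absolute value, so payoffs lie in $[-1,1]$.

Say that $Y$ is *near* the cue $q$, *at scale* $\mu>0$, if $\|Y-\mu\,y(q)\|<\mu/100$.

**Lemma 4.2.**

(i) *At $y(q)$, the machine actions with cue $q$ have score $1$, and all other actions have score at most $0$.*

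(ii) *A machine action whose letter goes from $\sigma$ to $\rho$ earns $0$ against every action whose letter goes from $\sigma$ to $\rho$.*

(iii) *If at $Y$ a machine action with cue $q$ scores more than every free action, then $Y$ is near $q$.*

By (iii), if the opponent's window sum is near no cue, a player can write any symbol he likes with a best reply.

A history is *blank* if all its symbols are blanks. A history *encodes* a configuration $(x_{t-n},\dots,x_{t-1})$ if, when its periods are numbered $t-m,\dots,t-1$,

- in each period $r$ both players write letters that go from $s_{r-1}$ to $s_r$; and
- if period $t-1$ has type $2$, each player's bit in that period equals his opponent's bit in period $t-2$.

**Lemma 4.3.** *Let a history encode a configuration.*

(i) *If the machine does not halt there, all best replies are machine actions, and any pair of them yields a history that encodes a next configuration. In a period of type $1$ both bits are available to each player. The coin used in that round is the sum modulo $2$ of the two bits chosen.*

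(ii) *If, in addition, the history consists of machine actions, then the better replies are exactly the best replies, and their regret is $1/(40000m)$.*

(iii) *If the machine halts there, some best-reply path leads to a blank history.*

The next lemma is the heart of the proof. It excludes every unintended periodic pattern, at every scale.

**Lemma 4.4.** *Let $(c_t^1,c_t^2)_{t\in\mathbb Z}$ be a periodic sequence of pairs of symbols. Suppose that whenever $c^i_t$ is a letter, $Y^j_t$ is near its cue. Then either all symbols are blanks, or every $m$ consecutive pairs encode a configuration.*

**Proof of Theorem 4.1.** Let $C_w$ consist of the histories of machine actions that encode an immortal configuration with word $w$. To see that $C_w$ is nonempty for $w\in L_n$, take such a configuration and run the machine for $m$ periods with all coins $0$. Let both players use the corresponding machine actions, with all bits $0$. The resulting history is in $C_w$. The rest of (a) follows from Lemmas 4.2(ii) and 4.3(i)–(ii).

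We claim that

$$\text{from every history, some best-reply path leads to a blank history or to }\textstyle\bigcup_w C_w.\tag{2}$$

Let each player write a blank whenever he can do so with a best reply, and use some other best reply otherwise. Make these choices a fixed function of the history. The resulting path is eventually periodic, and by Lemma 4.2(iii) its periodic part satisfies the hypothesis of Lemma 4.4. So the path reaches a blank history or a history that encodes a configuration.

In the latter case, continue with best replies to the start of a round, unless the machine halts sooner. If the configuration reached is immortal, $m$ further periods of best replies lead to some $C_w$. If it is not, the players can choose their bits so that the machine halts. Once it halts, Lemma 4.3(iii) applies. This proves (2).

For (b), start at a blank history and choose a history in some $C_w$. Let the players write its symbols, in order, over the next $m$ periods. At each of these steps, each window sum has $N\ge1$ and all type counts at most $1$. It is therefore near no cue (Fact 1 in the appendix), so the symbols can be written with best replies. The new history encodes an immortal configuration, and $m$ further periods of best replies lead to $C_w$. Now (b) follows from (2) and (P).

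For (c), start at a blank history. Let both players write $+$ for $m$ periods and then $-$ for $m$ periods. Throughout, the window sums have $N=m$ and vanish outside the coordinates $N,Z$. The best replies are therefore free actions with $\gamma_N=1$, and with $\gamma_Z=1$ whenever $Z>0$.

In at least half of the last $m$ periods we have $Z>0$ while the opponent writes $-$, so the payoff is $0$. In the remaining ones the payoff is at most $1/2$. The best reply to the final history would have earned $1/2$ in each of these $m$ periods. Hence each player ends with a regret of at least $1/4$. Since $L_n=\emptyset$, (2) and (P) give (c). □

## 5. Dependence on the length of recall

We can now characterize the sets of successful recall lengths.

**Theorem 5.1.** *For a set $S\subseteq\{4,5,\dots\}$ the following are equivalent. In each statement $m$ ranges over the integers $m\ge4$.*

(i) *$S$ is context-sensitive.*

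(ii) *There is a symmetric two-player game with rational payoffs in $[-1,1]$ such that, for all regular rules and all initial histories, the following holds almost surely. If $m\in S$, all regrets are eventually below $1/m$. If $m\notin S$, each player has a regret of at least $1/4$ infinitely often.*

(iii) *There are a finite game with rational payoffs and a rational $\varepsilon>0$ such that regret matching is almost surely $\varepsilon$-consistent exactly for $m\in S$.*

(iv) *There is a finite game with rational payoffs such that $S$ is the set of $m$ for which regret matching, from every initial history, almost surely settles on a pure Nash equilibrium.*

**Proof.** For (i)⇒(ii), apply Theorem 4.1 to $L=\{1^{m+1}:m\in S\}$. For (ii)⇒(iii), take $\varepsilon=1/4$.

(i)⇒(iv). The set $L=\{1^{m+1}:m\notin S\}$ is context-sensitive by Theorem 3.3. Add to $\Gamma_L$ an action $*$ that writes $+$ and has score $3\cdot10^4N$. It has score $0$ at every history that encodes a configuration, so Lemma 4.3(i)–(ii) remains true. For $m\notin S$, play therefore stays in $C_w$ if it starts there, and it never settles.

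Let $m\in S$. The proofs of Lemma 4.3(iii) and of (2) use free actions only to write blanks, and $*$ also writes a blank. So they remain valid, and every history leads by best replies to a blank one. There $*$ is the unique best reply, since other actions score at most $2\cdot10^4m$. By (P), play almost surely reaches $m$ repetitions of $(*,*)$. This profile is a strict Nash equilibrium, and regret matching then repeats it forever.

(iii)⇒(i) and (iv)⇒(i). Call a history *bad* if it has a regret of at least $\varepsilon$, in case (iii), or if it is not $m$ repetitions of one pure equilibrium, in case (iv). Call it *safe* if no bad history can be reached from it with positive probability. Regret matching is a finite Markov chain on histories. Hence $m\in S$ if and only if a safe history can be reached from every history.

A history takes $O(m)$ bits. Since payoffs are rational, badness and positivity of a transition probability can be tested in space $O(m)$. Unsafe histories are thus recognized in linear space by guessing a path. By Theorem 3.3, safe histories are also recognized in nondeterministic linear space. To accept $m$, go through all histories of length $m$, guess a path from each, and verify that its endpoint is safe. □

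Statement (ii) does not say how often the large regrets occur. With one more player we obtain a bound that is uniform in $m$ and in the rules.

**Theorem 5.2.** *For every context-sensitive $S$ there is a three-player game with rational payoffs in $[-1,1]$, computable from an automaton for $S$, with the following property. For every $m\ge4$, all regular rules, and every initial history, almost surely:*

(a) *if $m\in S$, all regrets are eventually below $1/m$;*

(b) *if $m\notin S$, player $3$ has a regret of at least $1/4$ in a set of periods of density at least $3/10$.*

*In case (b) the rules are not $\frac14$-consistent.*

**Proof.** Let $\Omega=\{\mathsf a,\mathsf b,\mathsf c,\mathsf d,\mathsf o\}$ and $h=\lfloor(m-1)/2\rfloor$. For each $m\geq4$ let $L$ contain one word of length $m+1$:

$$\mathsf o^{m+1}\ \text{ if }m\in S,\qquad \mathsf a\,\mathsf b\,\mathsf c^h\,\mathsf d^h\,\mathsf o^{m-1-2h}\ \text{ if }m\notin S.$$

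By Theorem 3.3, $L$ is context-sensitive. Players $1$ and $2$ play $\Gamma_L$, and their payoffs do not depend on player $3$. Player $3$ has actions $U_0,U_1,V_0,V_1$. His payoff depends on the label $(\omega,\pi)$ of player $1$'s action, as in Table 2.

TABLE 2. Payoffs of player 3.

| | $\mathsf a$ | $\mathsf b$ | $\mathsf c$ | $\mathsf d$ | $\mathsf o$ |
|---|---|---|---|---|---|
| $U_\pi$ | $1$ | $0$ | $0$ | $0$ | $0$ |
| $U_{1-\pi}$ | $0$ | $0$ | $-1$ | $1$ | $0$ |
| $V_\pi$ | $0$ | $0$ | $0$ | $0$ | $0$ |
| $V_{1-\pi}$ | $-1$ | $1$ | $0$ | $0$ | $0$ |

The proof of Theorem 4.1 uses only the bounds of Definition 2.1, so it applies even if players $1$ and $2$ condition on player $3$'s actions. Almost surely they eventually recite the word in $L_n$ forever. This gives (a).

Let $m\notin S$, and consider position $p$ of a round with parity $\pi$. The history consists of the earlier positions of this round and the later positions of the previous round. Add up the payoffs of each action of player $3$ over these periods.

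- If $p=0$, then $V_\pi$ has total $1$ and the other actions have total $0$.
- If $p\ge1$, the total of $U_\pi$ is $1$, plus the number of letters $\mathsf d$ after position $p$, minus the number of letters $\mathsf c$ after position $p$. This is positive. The other actions have total at most $0$.

So exactly one action has a positive total. It is the best reply, and it earns $0$ in the current period. By regularity, player $3$ almost surely follows it for $m$ consecutive periods at some point. His realized total is then $0$, so it is his only better reply, and he follows it forever.

As $p$ runs from $1$ to $2h+1$, the total of $U_\pi$ takes the values $1,2,\dots,h+1,\dots,2,1$. The number of these values that are at least $m/4$ is

$$2\big(h+1-\lceil m/4\rceil\big)+1\ \ge\ \frac{m-1}2\ \ge\ \frac3{10}(m+1).$$

This proves (b). By Fatou's lemma, the probability of a regret of at least $1/4$ exceeds $1/4$ in infinitely many periods, so the rules are not $\frac14$-consistent. □

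Say that *long recall suffices* in a game if, for every $\varepsilon>0$, regret matching is $\varepsilon$-consistent for all large $m$.

**Theorem 5.3.** *Consider three-player games with rational payoffs.*

(a) *No algorithm decides whether long recall suffices.*

(b) *There is no computable function $b$ on these games such that, whenever long recall suffices in $\Gamma$, regret matching is $\frac14$-consistent for all $m\ge b(\Gamma)$.*

*Both statements hold for symmetric two-player games if consistency is replaced by almost sure consistency.*

**Proof.** Given a Turing machine, let $S$ be the set of $m\geq 4$ such that it halts on the empty input within $m$ steps. This set is context-sensitive, and we can compute the game $\Gamma$ of Theorem 5.2. If the machine halts, $S$ contains all large $m$, and long recall suffices. Otherwise $S$ is empty, and it does not. So an algorithm as in (a) would solve the halting problem. So would a function as in (b), because a machine that halts would do so within $\max\{4,b(\Gamma)\}$ steps. For two players, use the game of Theorem 5.1(ii). □

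## 6. Concluding remarks

1. Recall can matter for payoffs in the same way as for regrets. Given a context-sensitive $S$, let $L$ contain $1^{m+1}$ for $m\in S$ and $0^{m+1}$ for $m\notin S$. In $\Gamma_L$, add to each player's payoff the first component of his opponent's label. No regret changes. Under regular rules with $m\ge4$, from every history, both players almost surely end up earning $1$ in every period if $m\in S$, and $0$ in every period otherwise. One more period of memory can thus help at infinitely many lengths and hurt at infinitely many others.

2. Rare mistakes do not remove this dependence. Fix $m\geq4$ with $L_n\ne\emptyset$, and let regret-matching players in $\Gamma_L$ tremble with a probability that tends to zero. Every limit of invariant distributions is invariant for the unperturbed chain. By Theorem 4.1 it is concentrated on $\bigcup_wC_w$.

3. Our games are large and their payoffs satisfy exact linear relations. The players share one length of recall, and the time needed to reach $C_w$ may be very long. We do not claim that the conclusions survive a fixed perturbation of payoffs as $m\to\infty$, or the addition of inertia or sampling. What the results show is that any decidable criterion for long recall must restrict the games or change the rules. Whether such a criterion exists for generic games is open. We also do not know whether two players suffice in Theorem 5.2.

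## Appendix A

### A.1. Proof of Lemma 4.1

By Theorem 3.3, the complement of $L$ is accepted by a linear bounded automaton $M$. We may assume that $M$ has at most two choices at each step. There is a computable constant $C$ such that every accepted word of length $n$ has an accepting computation of at most $C^n$ steps.

Let $x_t$ consist of the content of cell $t\bmod n$ of a circular tape and the state of a finite control. The machine takes the old cell content from $x_{t-n}$ and the control state from $x_{t-1}$. It is thus a finite control that circles the tape in one direction, recognizes cell $0$, and receives one coin per round. The tape has three tracks.

The first track holds the word and never changes. The second holds an $n$-digit counter in a base $\Theta$. It is increased by one in every round, regardless of the other tracks. The third is a work track. In the round after the counter overflows, the machine *resets*: it overwrites the work track, and the part of the control that serves it, with the initial configuration of $M$ on the word. In the other rounds it simulates $M$, using coins for the choices. It halts if the simulation accepts. If the simulation cannot continue, it waits for the next reset.

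One step of $M$ takes $O(n)$ rounds. Only a move to the left needs comment. The control puts a token on cell $0$. In one round it checks whether the cell after the token holds the head of $M$. In the next round it moves the head to the token if so, and advances the token otherwise. The ends of the input are recognized by means of cell $0$. Choose $\Theta$ so large that, for all $n\geq5$, a reset and $C^n$ simulated steps take fewer than $\Theta^n$ rounds.

If $w\in L_n$, then $M$ never accepts $w$, so a configuration at the start of a reset is immortal. If $w\notin L_n$, then from any configuration with word $w$ the machine either halts or reaches a reset following an overflow. After that reset, suitable coins make it halt. □

### A.2. Proof of Lemma 4.2

The type counts of $y(q)$ add up to $4-\chi$. Substitution gives $\varphi_q(y(q))=0$, so $g_q(y(q))=1$.

Let $q'=(\sigma',\tau',\beta_1',\beta_2')\ne q$. If $\tau'=\tau$, the two cues have the same type, and $\sigma'\notin\{\tau,\rho\}$ because its type is different. Then

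$$\varphi_q(y(q'))=-[\sigma'\ne\sigma]-|\beta_1-\beta_1'|-|\beta_2-\beta_2'|\le-1.$$

If $\tau'\ne\tau$, the $\Sigma$-part contributes at most $3$, the type counts at most $-6$, and the bit counts at most $2$. Again $\varphi_q(y(q'))\le-1$. In both cases

$$g_q(y(q'))\le-999.\tag{A.1}$$

Together with the definition of $P$, this proves (i).

A letter $c$ that goes from $\sigma$ to $\rho$ has the type of $\rho$. So $\varphi_q(v(c))=-1+(1+2\chi)-2\chi=0$. The $\tau$-coordinate of $v(c)$ is also $0$. This proves (ii).

For (iii), let $\sum_{q'}\mu_{q'}y(q')$, with all $\mu_{q'}\geq0$, be a point of $K$ nearest to $Y$, at distance $d$. Put $\mu=\mu_q$ and $\nu=\sum_{q'\ne q}\mu_{q'}$. The coefficients of $g_q$ are at most $7001$ in absolute value. By (1) and (A.1),

$$10^4d<g_q(Y)\le\mu-999\nu+7001d.$$

Hence $\mu>100(8\nu+d)\ge100\,\|Y-\mu y(q)\|$. □

### A.3. Three facts about nearness

In these facts $Y$ and $Y'$ are window sums. Each is an integer vector, and a window sum moves by at most $8$ in one period.

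**Fact 1.** *Let $Y$ be near $q$ at scale $\mu$. Then $N<\mu/100$, and at least three type counts exceed $0.99\mu$. Consequently $N<m/200$, and $N=0$ if all type counts are at most $1$. If $\mu\le20$, then $Y=k\,y(q)$ for a positive integer $k$.*

*Proof.* The first statement is immediate from Table 1. Its consequences follow because the type counts add up to at most $m$ and $N$ is an integer. For the last statement take $k=Y_\sigma$. Then $|k-\mu|<\mu/100$, so $k>0$, and every coordinate of the integer vector $Y-k\,y(q)$ is less than $0.4$ in absolute value. □

**Fact 2.** *If $Y$ and $Y'$ are near different cues $q$ and $q'$, at scales $\mu$ and $\mu'$, then $\|Y-Y'\|>0.98\max\{\mu,\mu'\}$.*

*Proof.* The vectors $y(q)$ and $y(q')$ have entries in $\{0,\pm1\}$. They differ in some coordinate, and both equal $1$ in some type count. These two coordinates contribute at least $\min\{\mu,\mu'\}$ and $|\mu-\mu'|$ to $\|\mu y(q)-\mu'y(q')\|$. Now use the triangle inequality. □

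**Fact 3.** *Suppose that, with at most $m/5$ exceptions, the symbols in a window are blanks or letters with one and the same cue. Then the window sum is near no cue.*

*Proof.* Let the common cue have type $\kappa$ and successor $\rho$, and let $r\le m/5$ be the number of exceptions. Suppose that the sum $Y$ is near some cue at scale $\mu$. Some type other than $\kappa$ has a count above $0.99\mu$, so $0.99\mu<r$. Nearness then gives $N<r$ and $Y_\rho<1.01\mu<2r$. But more than $m-2r$ letters have the common cue, so $Y_\rho>m-3r\ge2r$, a contradiction. □

### A.4. Proof of Lemma 4.3

The $\Sigma$-part of $Y_t^j$ telescopes to $e_{s_{t-1}}-e_{s_{t-n}}$. The history contains every position except that of $t$ exactly once, so $T_k=1-[\mathrm{type}(t)=k]$. The coordinate $B_k$ is the bit of player $j$'s letter of type $k$, or $0$ if the history has no such letter. Finally, $N=Z=0$.

(i) The pair $(s_{t-1},s_{t-n})$ is admissible, so $Y^j_t=y(q)$ for a cue $q$ with this pair. By Lemma 4.2(i), the best replies of player $i$ are the machine actions with cue $q$.

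At type $1$ they allow either bit. At type $2$ player $i$ writes $\beta_1$, which is his opponent's last bit. At type $3$ his $\beta_1$ is the opponent's bit of type $1$, and his $\beta_2$ is the opponent's copy of his own bit of type $1$. So both players have the same $\beta_1\oplus\beta_2$. At the other types the coin is irrelevant. In every case the two letters go from $s_{t-1}$ to the same next state, as required.

(ii) By Lemma 4.2(ii), all realized payoffs in the history are $0$. So the regret for an action is the positive part of its score divided by $40000m$. Apply Lemma 4.2(i).

(iii) If $Y_t^j$ were near a cue $q$, its scale would be below $2$. Fact 1 would give $Y_t^j=y(q)$, and $(s_{t-1},s_{t-n})$ would be admissible. So neither window sum is near a cue, and both players can write blanks with best replies. As long as they continue to do so, the window sums have $N\ge1$ and type counts at most $1$, and by Fact 1 they are near no cue. After $m$ periods the history is blank. □

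### A.5. Proof of Lemma 4.4

**Step 1. Either all symbols are blanks or none is.** If one player always writes blanks, then by Fact 1 so does the other. Otherwise, suppose that some blank occurs. By periodicity there is a longest run of consecutive blanks written by one player. Let its length be $D$, and say that player $1$ writes it.

For $1\le r\le\min\{D,m\}$, there are $D+m-2r+1$ consecutive periods in which player $1$'s window contains at least $r$ blanks of this run. If $D\ge m/200$, take $r=\lceil m/200\rceil$. By Fact 1, player $2$ writes blanks in all these periods. As $2r\le m$, there are more than $D$ of them, which is impossible. Hence $D<m/200$.

Now take $r=\lceil D/2\rceil$. We obtain $m$ consecutive periods in which $Y^1_t$ has $N\ge D/2$. Whenever player $2$ writes a letter in one of them, $Y_t^1$ is near its cue at a scale above $50D$. His successive letters are at most $D+1\le2D$ periods apart, and in that time $Y^1$ moves by at most $16D$. By Fact 2, all his letters in these $m$ periods have the same cue.

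By Fact 3, player $1$ then writes blanks in each of the next $\lfloor m/5\rfloor+1$ periods. This exceeds $D$, a contradiction. From now on we assume that there are no blanks, and write $q^i_t$ for the cue of $c_t^i$.

**Step 2. $Y_t^j=y(q_t^i)$ for all $t$.** By Fact 3, player $i$ does not use one cue forever. Take $t$ with $q^i_t\ne q^i_{t+1}$. By Fact 2, the scale of $Y^j_t$ is below $8.2$. By Fact 1, $Y_t^j=k\,y(q_t^i)$ for an integer $1\le k\le8$.

One period later the type counts are at most $9$, so Fact 1 gives $Y^j_{t+1}=k'y(q^i_{t+1})$. At least two type counts equal $1$ in both $y(q^i_t)$ and $y(q^i_{t+1})$, and the corresponding counts of $Y^j$ both change by $k'-k$. In one period at most one type count rises and at most one falls. Hence $k'=k$. By induction and periodicity, $Y^j_t=k\,y(q_t^i)$ for all $t$.

By Fact 1 applied to his own window sum, player $i$ writes letters of at least three of the types $0,\dots,3$. So at some time he writes a letter of a type $\kappa\le3$ followed by a letter of another type. The count $T_\kappa$ of $Y^j$ then rises from $0$ to $k$ in one period. Thus $k=1$.

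**Step 3. The players have common rounds.** Call a letter of type $0$ a *marker*. By Step 2, no window contains two markers of the same player, and a player writes a marker exactly when his opponent wrote none in the preceding $m$ periods. In particular markers occur.

Suppose that player $i$ writes a marker at $t$. He does not write one at $t+1$. So player $j$ has no marker in $[t-m,t-1]$ but has one in $[t+1-m,t]$, which must be at $t$. Hence markers are simultaneous, and they recur exactly every $n$ periods. Shift time so that they occur at the multiples of $n$.

**Step 4. The players have common levels.** Let $\sigma^i_t,\tau_t^i,\rho_t^i$ be the states belonging to $q_t^i$. The $\Sigma$-part of Step 2 reads

$$\sum_{r=t-m}^{t-1}\big(e_{\rho_r^i}-e_{\sigma_r^i}\big)=e_{\sigma_t^j}-e_{\tau_t^j}.\tag{A.2}$$

A marker goes up one level, and every other letter stays within a level. Put $\ell_k^i=\ell(\rho^i_{kn})$.

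For $t=kn+p$ with $1\le p\le m$, add up the coordinates of (A.2) within each level. On the left only the marker at $kn$ contributes. It follows that $\ell(\sigma_t^j)=\ell_k^i$. So player $j$'s letters in round $k$, other than his marker, lie in level $\ell^i_k$. The same holds with the players interchanged.

At $t=(k+1)n$, the left side of (A.2) is therefore supported on level $\ell^j_k$. The right side is nonzero and supported on level $\ell^j_{k+1}-1$. Hence $\ell^j_{k+1}=\ell^j_k+1$.

Finally, subtract (A.2) at $kn+1$ from (A.2) at $kn+2$. On the left, the letter of period $kn+1$ enters and that of period $(k-1)n+2$ leaves. So the difference is nonzero on both levels $\ell^j_k$ and $\ell^j_k-1$. On the right it is supported on levels $\ell^i_k$ and $\ell^i_k-1$. In $\mathbb Z_4$ this forces $\ell^1_k=\ell^2_k$. After a shift of time by a multiple of $n$, both equal $k\bmod4$.

**Step 5. The letters form one common path.** For $t=kn+p$ with $1\le p\le m$, equation (A.2) splits into its parts on levels $k$ and $k-1$:

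$$e_{\rho^i_{kn}}+\sum_{r=kn+1}^{t-1}\big(e_{\rho_r^i}-e_{\sigma_r^i}\big)=e_{\sigma_t^j},\qquad
e_{\sigma^i_{kn}}+\sum_{r=t-m}^{kn-1}\big(e_{\sigma_r^i}-e_{\rho_r^i}\big)=e_{\tau_t^j}.$$

Both left sides are thus nonnegative vectors. Recall that $\sigma_r^i\ne\rho_r^i$. Taking $p=2,\dots,m$ successively in the first equation gives $\sigma^i_r=\rho^i_{r-1}$ for $r$ at positions $1,\dots,m-1$. Taking $p=m-1,\dots,1$ successively in the second gives the same equality at positions $0,m,m-1,\dots,3$. So it holds for all $r$.

Now (A.2) telescopes to

$$e_{\rho^i_{t-1}}-e_{\rho^i_{t-n}}=e_{\sigma^j_t}-e_{\tau^j_t}\ne0.$$

Hence $\rho^i_{t-1}=\sigma^j_t=\rho^j_{t-1}$. Write $s_t$ for the common state $\rho_t^1=\rho_t^2$. In every period $t$, both letters go from $s_{t-1}$ to $s_t$.

The level of $s_t$ is that of period $t$ by Step 4. Its type is that of period $t$ by Step 3 and the list of admissible types. The bit of a letter of type $2$ is its $\beta_1$, which by Step 2 is the opponent's bit in the preceding period. So every $m$ consecutive pairs encode a configuration. □
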